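# WARMUP LIFTS SGD BATCH SATURATION IN WIDE TWO-LAYER NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernel theory predicts that minibatch SGD on a wide network stops benefiting from larger batches beyond a critical batch size that is fixed at initialization. For two-layer GELU networks, that size is a constant. We prove that stepsize warmup raises it to the effective rank $r$ of the inputs, up to logarithmic factors. We consider the square loss, polynomially large width, and fixed output signs. The $n$ inputs are unit vectors, and some fixed entrywise power of their Gram matrix must be close to the identity; polynomially many random points in dimension $d$ qualify. The schedule is a preset geometric warmup, with an inverse-polynomially small label perturbation, followed by a constant stepsize. If $r$ and the batch size $b$ are at least polylogarithmic, SGD fits any bounded labels in $\tilde O(n/b+n/r)$ steps. For random labels, every preset schedule needs $\Omega(n/b)$ steps, and stepsizes below 95% of the initial stability threshold need $\tilde\Omega(n)$. The proof rests on a new convergence theorem for SGD on nonlinear least squares with nonsingular kernel, whose relative curvature requirement depends only logarithmically on the condition number.

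## 1 INTRODUCTION

The critical batch size measures how much of training can be done in parallel. Below it, doubling the batch halves the number of steps of the stochastic gradient method (SGD). Above it, the extra gradients are mostly wasted (Ma et al., 2018; Shallue et al., 2018). For wide networks, Anonymous (n.d.), building on Liu et al. (2023), proved an iteration bound that saturates at

$$b^*(\theta_0)=\frac{\max_i\|\nabla f_i(\theta_0)\|^2}{\|K(\theta_0)\|}.$$

Here $f_i$ is the prediction on example $i$, and $K(\theta_0)$ is the Neural Tangent Kernel (NTK) at initialization. For common activations, however, the NTK has an outlier eigenvalue comparable to its trace. Then $b^*(\theta_0)=O(1)$, and the bound promises almost no parallel speedup. Practitioners nevertheless obtain linear speedups with thousands of examples per batch, typically after warming up the stepsize (Goyal et al., 2017).

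This paper proves that warmup can change the critical batch size by a polynomial factor, and that SGD realizes the entire gain.

**Theorem 1.1** (Informal). *Consider a two-layer GELU network with fixed output signs and polynomial width $m\ge n^{10}$, trained with the square loss. Suppose that the inputs are unit vectors with effective rank $r$, and that some fixed entrywise power of their Gram matrix is close to the identity. Let $b$ and $r$ be at least polylogarithmic. With high probability, SGD with a preset warmup, during which the labels receive a tiny random shift, reaches loss $\varepsilon\in[e^{-n},1]$ on any given bounded labels in*

$$\tilde O\left(\frac nb+\frac nr\right)\cdot\log\frac2\varepsilon\qquad\text{iterations}.$$

*For random sign labels, every preset schedule needs $\Omega(n/b)$ iterations. Stepsizes at most $1.9/\|K(\theta_0)\|$ need $\tilde\Omega(n)$ iterations at every batch size.*

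Thus linear scaling extends from $b=O(1)$ to $b\approx r$, and in this range the iteration count is optimal up to logarithms. For $n=d^p$ random points on the sphere in $\mathbb R^d$, warmup with $b=d$ reduces the count from $\tilde\Omega(d^p)$ to $\tilde O(d^{p-1})$. The growing stepsize repeatedly destabilizes the outlier direction. The resulting oscillations move the biases toward a point where the average slope of the activation is zero, and there the outlier disappears.

Earlier work does not yield this conclusion. Momentum can enlarge the critical batch size (Woodworth & Srebro, 2021; Garg & Dereziński, 2026; Morwani et al., 2026; Wang et al., 2026), and so can explicit preconditioning (Ma & Belkin, 2019). These results change the algorithm, whereas here SGD changes the kernel. Centering the activation slopes by hand was proposed by Schraudolph (1998).

That warmup reduces sharpness was observed by Gilmer et al. (2022) and Kalra & Barkeshli (2024). The underlying instability has been studied as the catapult (Lewkowycz et al., 2020; Gess & Heydecker, 2026) and as self-stabilization (Damian et al., 2023). Closest in mechanism is Ahn et al. (2023), who show that large steps produce a negative bias in a deterministic two-variable model. Alimisis et al. (2025) analyze warmup when the curvature is bounded in terms of the current loss. Cai et al. (2024) and Emmanouilidis et al. (2026) prove acceleration by large steps for classification losses. To our knowledge, no previous result proves that warmup enlarges the critical batch size of a nonlinear network.

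The main obstacle arises after the warmup. When $n\gg r$, the new kernel is still badly conditioned, and minibatch noise has moved the parameters too far for the guarantee of Liu et al. (2023) to apply. Section 3 therefore develops a convergence theory that replaces a square root of the condition number in that guarantee by logarithms.

## 2 MAIN ASSUMPTIONS AND KNOWN RESULTS

We minimize $\mathcal L(\theta)=\frac1{2n}\sum_{i=1}^n(f_i(\theta)-y_i)^2$. At step $t$, SGD draws a list $S_t$ of $b\le n$ independent uniform indices and sets

$$\theta_{t+1}=\theta_t-\frac{\eta_t}{b}\sum_{i\in S_t}(f_i(\theta_t)-y_i-\xi_t)\nabla f_i(\theta_t).\tag{2.1}$$

The scalar $\xi_t$ is zero except during warmup. The NTK $K(\theta)$ has entries $\frac1n\langle\nabla f_i(\theta),\nabla f_{i'}(\theta)\rangle$. Matrix norms are operator norms unless stated otherwise.

Section 3 treats general $f_i$. Section 4 treats the network

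$$f_i(\theta)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(\langle w_j,x_i\rangle+c_j),\qquad \|x_i\|=1,\quad |y_i|\le1.\tag{2.2}$$

Half of the fixed signs $a_j$ equal $1$ and half equal $-1$. The neurons $\theta^j=(w_j,c_j)$ are trained from $c_j=0$ and independent $w_j^0\sim N(0,I_d)$. For $Z\sim N(0,1)$, define

$$G(c)=\mathbb E\,\sigma(Z+c),\qquad q(c)=G'(c).$$

**Assumption 1** (Activation). The function $\sigma$ is smooth, and each derivative of order at least one is bounded. There is $c_*<0$ satisfying the following.

1. **(Centering bias)** We have $q(c_*)=0$, and $q'>0$ on $[c_*,0]$.
2. **(Nondegeneracy)** No two consecutive terms of $q(c_*),q'(c_*),q''(c_*),\dots$ vanish.

The GELU activation $\sigma(z)=z\Phi(z)$ satisfies this assumption. Here $\Phi$ and $\varphi$ are the normal distribution function and density. With $u=c/\sqrt2$,

$$q=\Phi(u)+\tfrac12u\varphi(u),\qquad \frac{dq}{du}=\tfrac12(3-u^2)\varphi(u).$$

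Since $q(-\infty)=0$ and $q(0)=\frac12$, there is a zero with $u\in(-\sqrt3,0)$, which gives item 1. For $l\ge1$, the derivative $q^{(l)}$ is a nonzero multiple of $(2\mathrm{He}_{l-1}-\mathrm{He}_{l+1})\varphi$, where $\mathrm{He}_l$ are the Hermite polynomials. If $q^{(l)}=q^{(l+1)}=0$, their recurrence gives $u\mathrm{He}_l=(l+2)\mathrm{He}_{l-1}$ and $(l+3)\mathrm{He}_l=2u\mathrm{He}_{l-1}$. Consecutive Hermite polynomials have no common zero, so $2u^2=(l+2)(l+3)$. This contradicts $u^2<3$.

Let $\Gamma$ be the Gram matrix of the inputs, and define their **effective rank** $r=n/\|\Gamma\|$. Write $\Gamma^{\circ l}$ for the entrywise power. By Schur's inequality, $\|\Gamma^{\circ l}\|$ is nonincreasing in $l$.

**Assumption 2** (Data). For a fixed integer $k\ge1$, we have $\|\Gamma^{\circ k}-I\|\le\frac12$.

For example, take $d\le n\le d^p$ independent uniform points on the sphere, where $p$ is a fixed integer and $d$ is large. With high probability, $r=\Theta(d)$ and the off-diagonal entries of $\Gamma$ are $O(\sqrt{\log n/d})$. Hence $k=2p+1$ works.

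**The schedule.** Fix a target stepsize $\eta$, a growth rate $\alpha>0$, and a perturbation level $\nu\in(0,1]$. Let $T_1$ be the first $t$ with $e^{\alpha t}/q(0)^2\ge8\eta$. We use

$$\begin{aligned}&\eta_t=e^{\alpha t}/q(0)^2,&&\xi_t\sim\mathrm{Unif}[-\nu,\nu]\ \text{independently}&&\text{for }t<T_1,\\&\eta_t=\eta,&&\xi_t=0&&\text{for }t\ge T_1.\end{aligned}\tag{2.3}$$

The perturbation only keeps the iterates from resting at an unstable equilibrium. Its size enters the bounds through $\log(1/\nu)$.

We need three known inequalities. The first is Markov's inequality for Tropp's trace-exponential supermartingale, combined with the bound $\log\mathbb Ee^{\pm X}\preceq(e^{\pm1}-1)\mathbb EX$ for $0\preceq X\preceq I$.

**Lemma 2.1** (Matrix Chernoff bound; Tropp (2011)). *Let $X$ be a finite sum of adapted positive semidefinite $n\times n$ matrices, each of norm at most $R$. Let $\bar X$ be the sum of their conditional expectations given the past. With probability at least $1-2ne^{-x}$, both $X\preceq2\bar X+2RxI$ and $\bar X\preceq2X+2RxI$ hold.*

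**Lemma 2.2** (Gaussian moments; Pisier (1986)). *Let $\phi$ be a smooth Lipschitz map from $\mathbb R^d$ to a Euclidean space. Under the standard Gaussian measure, for $p\ge2$,*

$$\|\phi\|_{L^p}\le\|\mathbb E\phi\|+\tfrac\pi2\sqrt p\,\big\|\|\nabla\phi\|_F\big\|_{L^p}.$$

The **2-variation** of a sequence $X$ on an integer interval is

$$\|X\|_{[s,u]}=\max_{s=t_0<\dots<t_N=u}\Big(\sum_i\|X_{t_{i+1}}-X_{t_i}\|^2\Big)^{1/2}.$$

It is a seminorm, and $\|X\|_{[s,u]}\le\|X\|_{[s,t]}+\|X\|_{[t,u]}$. Call $\chi\ge0$ superadditive if $\chi(s,t)+\chi(t,u)\le\chi(s,u)$. The square of a 2-variation is superadditive. By Cauchy–Schwarz, so is the product of two 2-variations.

**Lemma 2.3** (Young (1936)). *Let $\Xi$ be vector valued and $\chi$ superadditive. Suppose that $\|\Xi(s,t)+\Xi(t,u)-\Xi(s,u)\|\le\chi(s,u)$ for all $s<t<u$. Then*

$$\Big\|\sum_{t=s}^{u-1}\Xi(t,t+1)-\Xi(s,u)\Big\|\le2(1+\log(u-s))\,\chi(s,u).$$

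Indeed, a partition with $p$ interior points has one whose removal changes the sum by at most $2\chi(s,u)/p$. Removing the points one at a time gives the bound.

## 3 LINEAR SCALING UNDER SMALL RELATIVE CURVATURE

In this section all implicit constants are universal. Fix a horizon $T$, a failure probability $\delta\in(0,1)$, and a positive definite $n\times n$ matrix $Q$. Set

$$K=Q/n,\qquad\lambda=\lambda_{\min}(K),\qquad\gamma=\max_iQ_{ii},\qquad\|v\|_Q^2=v^\top Qv,$$

and fix any $\tau\ge\log(enT\gamma/(\lambda\delta))$.

The length of an SGD trajectory can grow polynomially with the condition number. The first lemma shows that its 2-variation is only polylogarithmic, simultaneously for all starting points.

**Lemma 3.1** (Variation of SGD trajectories). *Let $H_0,\dots,H_{T-1}$ be i.i.d. $n\times n$ matrices with $0\preceq H_t\preceq I$. Put $U(u,s)=(I-H_{u-1})\cdots(I-H_s)$. With probability at least $1-\delta/3$, for all $s\le u\le T$ and all unit vectors $g$, the sequences $t\mapsto U(t,s)g$ and $t\mapsto U(u,t)^\top g$ have 2-variation $O(\tau^{3/2})$ on $[s,u]$.*

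*Proof.* Let $\bar H=\mathbb EH_t$, fix a block length $p$, and let $P=U(p,0)$. Telescoping, the bound $2H_t-H_t^2\succeq H_t$, and Jensen's inequality give

$$\mathbb E(I-P^\top P)\succeq\sum_{t<p}\mathbb E\,U(t,0)^\top\bar HU(t,0)\succeq\sum_{t<p}\bar H(I-\bar H)^{2t}\succeq\tfrac12\big(I-(I-\bar H)^p\big).$$

Since $\mathbb EP=(I-\bar H)^p$, it follows that

$$\mathbb E(I-P)^\top(I-P)=2(I-\mathbb EP)-\mathbb E(I-P^\top P)\preceq3\,\mathbb E(I-P^\top P).\tag{3.1}$$

Fix $s$ and put $U_j=U(s+jp,s)$. Define

$$X_j=(U_{j+1}-U_j)^\top(U_{j+1}-U_j),\qquad X_j'=U_j^\top U_j-U_{j+1}^\top U_{j+1}.$$

These matrices are positive semidefinite with norm at most $4$, and $\sum_jX_j'\preceq I$. By (3.1), the conditional mean of $X_j$ is at most three times that of $X_j'$. Applying Lemma 2.1 first to $X'_j$ and then to $X_j$ gives $\sum_jX_j\preceq O(\tau)I$. A union bound makes this hold for all $s$ and all powers of two $p\le T$.

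We finish with the Rademacher–Menshov argument. Every subinterval of $[s,T]$ is a disjoint union of dyadic blocks, with at most two of each length. For any partition, the blocks of one length contribute $O(\sqrt\tau)$ to the 2-variation, and there are $O(\tau)$ lengths. The transposed products are handled by reversing time. □

Next we show that SGD for linear least squares tolerates arbitrary errors that are small in 2-variation. Given any sequence of residuals $\rho_t\in\mathbb R^n$, define

$$v_t=\frac\eta b\sum_{i\in S_t}\rho_{t,i}\,e_i,\qquad A_t=\sum_{s<t}v_s,\qquad d_0=\|\rho_0\|_{Q^{-1}}.$$

Let $\omega(s,u)$ be the 2-variation of $A$ on $[s,u]$ in the norm $\|\cdot\|_Q$. For a linear model with kernel $K$, SGD satisfies $\rho_u-\rho_s=-Q(A_u-A_s)$ exactly.

**Theorem 3.2** (Linear least squares with errors). *There is a universal constant $C_0$ with the following property. Suppose that*

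$$\eta\,(2\|K\|+C_0\tau\gamma/b)\le1,\tag{3.2}$$

*and let $N=\lceil C_0\tau/(\eta\lambda)\rceil$. With probability at least $1-\delta$ over the batches, every sequence satisfying*

$$\|\rho_u-\rho_s+Q(A_u-A_s)\|_{Q^{-1}}\le\frac{\omega(s,u)}{C_0\tau^5}\quad\text{whenever }s\le u\le T\text{ and }\omega(0,u)\le C_0\tau^2d_0\tag{3.3}$$

*obeys $\|\rho_t\|_{Q^{-1}}\le2^{1-\lfloor t/N\rfloor}d_0$ for all $t\le T$.*

*Proof.* Put $\psi_t=Q^{-1/2}\rho_t$ and $E_t=\psi_t+Q^{1/2}A_t$. Then

$$\psi_{t+1}=(I-H_t)\psi_t+E_{t+1}-E_t,\qquad H_t=\frac\eta b\sum_{i\in S_t}Q^{1/2}e_ie_i^\top Q^{1/2}.$$

We have $\mathbb EH_t=\eta K$ and $\|H_t\|\le\eta\gamma$. By Lemma 2.1 and (3.2), $H_t\preceq I$ except with probability $2ne^{-C_0\tau/2}$. Replace $H_t$ by zero on that exceptional event. For large $C_0$, the new mean is at least $\frac12\eta\lambda I$, and with probability $1-\delta/3$ no replacement occurs.

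Since $(I-H_t)^2\preceq I-H_t$, we get $\mathbb E\|U(s+N,s)\|_F^2\le n(1-\eta\lambda/2)^N$. So with probability $1-\delta/3$, all these products have norm at most $1/4$. We work on these two events and the event of Lemma 3.1. The rest of the argument is deterministic, and its implicit constants do not depend on $C_0$.

Define the response to the errors on $[s,u]$ by

$$Y(s,u)=\psi_u-U(u,s)\psi_s=\sum_{t=s}^{u-1}U(u,t+1)(E_{t+1}-E_t).$$

For a unit vector $g$, apply Lemma 2.3 to $\Xi(t,t')=\langle U(u,t')^\top g,E_{t'}-E_t\rangle$. For $\chi$ take the product of the 2-variations of $U(u,\cdot)^\top g$ and $E$. This gives

$$\|Y(s,u)\|\le O(\tau^{5/2})\|E\|_{[s,u]}.\tag{3.4}$$

We now use a dyadic decomposition in the manner of Christ & Kiselev (2001). The binary expansion of $t-s$ splits $[s,t]$ into blocks $[s',u']$ of decreasing lengths, and

$$\psi_t=U(t,s)\psi_s+\sum_{[s',u']}U(t,u')Y(s',u').$$

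A block of length $p$ that is used at all is used exactly when $u'\le t<u'+p$. Its term, extended by zero to other $t$, has 2-variation $O(\tau^{3/2})\|Y(s',u')\|$. Terms of equal length have disjoint supports, so an increment of their sum involves at most two of them. By (3.4) and superadditivity, their sum has 2-variation $O(\tau^4)\|E\|_{[s,u]}$. Summing over the lengths,

$$\omega(s,u)\le\|\psi\|_{[s,u]}+\|E\|_{[s,u]}\le O(\tau^{3/2})\|\psi_s\|+O(\tau^5)\|E\|_{[s,u]}.\tag{3.5}$$

Suppose that $\omega(0,t)\le C_0\tau^2d_0$. For $s\le u\le t$, condition (3.3) and superadditivity give $\|E\|_{[s,u]}\le\omega(s,u)/(C_0\tau^5)$. For large $C_0$, estimates (3.5) and (3.4) then yield

$$\omega(s,u)\le O(\tau^{3/2})\|\psi_s\|,\qquad\|Y(s,u)\|\le\tfrac14\|\psi_s\|.$$

Hence $\|\psi\|$ halves over every $N$ steps and grows by at most a factor $5/4$ in between. This is the claimed bound at time $t$. Moreover,

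$$\omega(0,t+1)\le\omega(0,t)+\|H_t\psi_t\|=O(\tau^{3/2})d_0\le C_0\tau^2d_0.$$

Induction on $t$ completes the proof. □

The next lemma supplies condition (3.3). It asks for smoothness only along finitely many vectors, which will let us apply it to individual neurons.

**Lemma 3.3** (Linearization). *Let $h_v$ be differentiable functions depending linearly on $v\in\mathbb R^n$, and let $\theta_{t+1}=\theta_t-\nabla h_{v_t}(\theta_t)$. Fix $u\le T$, $g\in\mathbb R^n$, a point $\theta^\circ$, and numbers $M,L,R$ with*

$$\|\theta_0-\theta^\circ\|\le R/2,\qquad4M\omega(0,u)\le R,\qquad2\tau LR\le M.$$

*For $v=g$, and for each $v=A_t-A_s$ with $s\le t\le u$, suppose that $\|\nabla h_v(\theta^\circ)\|\le M\|v\|_Q$ and that $\nabla h_v$ is $L\|v\|_Q$-Lipschitz on the ball of radius $R$ around $\theta^\circ$. Then for all $s\le u$,*

$$\big|h_g(\theta_u)-h_g(\theta_s)+\langle\nabla h_g(\theta^\circ),\nabla h_{A_u-A_s}(\theta^\circ)\rangle\big|\le4\tau MLR\,\|g\|_Q\,\omega(s,u).$$

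*Proof.* We show by induction on $t\le u$ that, for all $s\le t$,

$$\|\theta_t-\theta_s+\nabla h_{A_t-A_s}(\theta^\circ)\|\le2\tau LR\,\omega(s,t).\tag{3.6}$$

This implies $\|\theta_t-\theta_s\|\le2M\omega(s,t)$, so $\theta_t$ lies in the ball.

Assume (3.6) before time $t$, and put $\Xi(s,s')=\nabla h_{A_{s'}-A_s}(\theta_s)$. For $s<s'<s''\le t$, the defect in Lemma 2.3 is at most

$$L\,\omega(s',s'')\|\theta_{s'}-\theta_s\|\le LM\omega(s,s'')^2.$$

Therefore $\|\theta_t-\theta_s+\Xi(s,t)\|\le2\tau LM\omega(s,t)^2\le\frac12\tau LR\,\omega(s,t)$. Replacing $\theta_s$ by $\theta^\circ$ in $\Xi(s,t)$ costs at most $LR\,\omega(s,t)$, which proves (3.6).

Finally, $h_g(\theta_u)-h_g(\theta_s)$ differs from $\langle\nabla h_g(\theta^\circ),\theta_u-\theta_s\rangle$ by at most $2MLR\|g\|_Q\,\omega(s,u)$. Combining this with (3.6) proves the lemma. □

**Theorem 3.4** (Nonlinear least squares). *Let $J$ be the Jacobian of $f=(f_1,\dots,f_n)$. Suppose that $Q=J(\theta_0)J(\theta_0)^\top$ is nonsingular, and let $d_0=\|f(\theta_0)-y\|_{Q^{-1}}$. On the ball of radius $4C_0\tau^2d_0$ around $\theta_0$, assume that*

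$$\|Q^{-1/2}(J(\theta)-J(\theta'))\|\le L\|\theta-\theta'\|,\qquad\text{where}\qquad Ld_0\le\frac1{16C_0^2\tau^8}.$$

*Run SGD with $\xi_t=0$ and a constant stepsize satisfying (3.2). With probability at least $1-\delta$, for all $t\le T$,*

$$\|f(\theta_t)-y\|_{Q^{-1}}\le2^{1-\lfloor t/N\rfloor}d_0,\qquad N=\lceil C_0\tau/(\eta\lambda)\rceil.$$

*Proof.* Apply Lemma 3.3 with $h_v=\langle v,f\rangle$, $\theta^\circ=\theta_0$, $M=1$, and $R=4C_0\tau^2d_0$. Taking the supremum over $\|g\|_Q=1$ gives (3.3), so Theorem 3.2 applies. □

With the largest admissible stepsize, the halving time is $\tilde O(\beta/\lambda)$, where $\beta=\gamma/b+\|K\|$. This is the rate of Anonymous (n.d.), up to logarithms. The gain is in the hypothesis.

The number $d_0$ is the distance to the solutions of the linearized problem. If each $\nabla f_i$ is $L_0$-Lipschitz, we may take $L=L_0/\sqrt\lambda$, so $L_0d_0\lesssim\sqrt\lambda/\tau^8$ suffices. With a quadratic growth constant of order $\lambda$, Liu et al. (2023) require $L_0$ times the distance to the solutions to be $O(\sqrt\lambda\cdot\sqrt{\lambda/\beta})$. Our hypothesis has the form of the affine-invariant condition for Newton's method (Deuflhard & Heindl, 1979). For gradient descent on quadratics, a logarithmic bound on path length is due to Gupta et al. (2021); Lemma 3.1 is its stochastic counterpart.

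## 4 CONSEQUENCES FOR WIDE NEURAL NETWORKS

We return to the network (2.2) and impose Assumption 1 throughout. Put

$$\ell=\log(m/\nu),\qquad B=\min\{b,r\}.$$

Implicit constants now depend only on $\sigma$ and $k$. We assume that $n$ exceeds such a constant, that $m\ge n^{10}$, and that $\ell\le n$. In particular, $\ell$ exceeds any given constant. "With high probability" means with probability $1-O(m^{-2})$.

Define the scaled residual and the single-neuron functions

$$\rho(\theta)=\frac{f(\theta)-y}{\sqrt m},\qquad h_v(w,c)=\sum_iv_i\,\sigma(\langle w,x_i\rangle+c).$$

With $v_t=\frac{\eta_t}b\sum_{i\in S_t}(\rho_i(\theta_t)-\xi_t/\sqrt m)e_i$, we have

$$\theta^j_{t+1}=\theta^j_t-a_j\nabla h_{v_t}(\theta_t^j),\qquad\langle v,\rho(\theta)\rangle=\frac1m\sum_ja_jh_v(\theta^j)-\frac{\langle v,y\rangle}{\sqrt m}.\tag{4.1}$$

The gradient and Hessian of $h_v$ are $O(\|v\|_1)$ everywhere.

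Let $\theta[c^+,c^-]$ be the parameter with the initial weights and with bias $c^\pm$ on the neurons of sign $\pm1$. By the Hermite expansion, the expectation of $nK(\theta[c,c])$ is

$$Q_c=q(c)^2\mathbf 1\mathbf 1^\top+\sum_{l\ge1}\left(\frac{q^{(l)}(c)^2}{l!}+\frac{q^{(l-1)}(c)^2}{(l-1)!}\right)\Gamma^{\circ l}.\tag{4.2}$$

The coefficients have bounded sum, so $q(c)^2\le\|Q_c\|/n\le q(c)^2+O(1/r)$.

Apply sub-Gaussian concentration on a $1/m$-net of biases. With high probability, uniformly over biases of size at most $|c_*|+1$,

$$\rho(\theta[c^+,c^-])\approx\tfrac12(G(c^+)-G(c^-))\mathbf 1,\qquad nK(\theta[c,c])\approx Q_c,\tag{4.3}$$

with entrywise errors $O(\sqrt{\ell/m})\le n^{-4}$. Since $q(0)>0$, this shows that $b^*(\theta_0)=O(1)$. Lemma 2.1, applied on the span of the inputs, shows that with high probability the batch Gram matrices satisfy

$$\|\Gamma_{S_t}\|/b=O(\ell/B)\qquad\text{for all }t\le n.\tag{4.4}$$

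The next lemma separates the outlier from the rest of $h_v$. Given a list of unit inputs with Gram matrix $\Gamma$, define

$$\tilde h_v(w,c)=h_v(w,c)-\langle\mathbf 1,v\rangle G(c),\qquad|v|_*^2=\sum_{l=1}^kv^\top\Gamma^{\circ l}v+\|\Gamma^{\circ k}\|\,\|v\|^2.$$

Call neuron $j$ **typical for $v$** if

$$\|\nabla\tilde h_v\|+\|\nabla^2\tilde h_v\|\le C\ell^{k/2}|v|_*\quad\text{on }\{\|w-w_j^0\|\le1,\ |c|\le|c_*|+1\},$$

where $C$ is a sufficiently large constant.

**Lemma 4.1** (Typical neurons). *Fix any $k\ge1$ and any list of at most $n$ unit inputs. With probability at least $1-m^{-2n}$, for every $v$ simultaneously, all but $3n$ neurons are typical for $v$.*

*Proof.* Fix $v$ with $|v|_*=1$. We iterate Lemma 2.2, following Adamczak & Wolff (2015). Consider the tensors $\phi_{a,l}=\partial_c^a\nabla_w^l\tilde h_v$, where $a\le3$, $l\le k+2$, and $a+l\ge1$.

For $l\ge k$, we have $\phi_{a,l}=\sum_iv_i\sigma^{(a+l)}(\langle w,x_i\rangle+c)\,x_i^{\otimes l}$. Hence $\|\phi_{a,l}\|_F^2=O(\|\Gamma^{\circ l}\|\|v\|^2)=O(1)$ everywhere. For $1\le l<k$, the Gaussian mean is $G^{(a+l)}(c)\sum_iv_ix_i^{\otimes l}$, whose squared norm is $O(v^\top\Gamma^{\circ l}v)=O(1)$. For $l=0$, the mean is zero. Downward induction on $l$ gives $\|\phi_{a,l}\|_{L^p}=O(p^{k/2})$ for each $c$.

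Let $X_j(v)$ be the supremum of $\|\nabla\tilde h_v\|+\|\nabla^2\tilde h_v\|$ over the region for neuron $j$. Bound the supremum over $w$ by Taylor expansion at $w_j^0$, using the uniform bound at order $k$. Bound the supremum over $c$ by integrating the $c$-derivative. This gives $\|X_j(v)\|_{L^p}=O(p^{k/2})$. Taking $p=2\ell$, we get $X_j(v)=O(\ell^{k/2})$ except with probability $m^{-2}$. By independence, the probability that $3n$ neurons violate this bound is at most $m^{-3n}$.

Take a union bound over a $1/n$-net of the unit sphere of $|\cdot|_*$, which has at most $(3n)^n\le m^n$ points. Each $X_j$ is a seminorm bounded by $O(\|v\|_1)=O(\sqrt n|v|_*)$, so the bound extends to all $v$. □

We can now describe the effect of warmup. This result holds for all unit inputs of large effective rank and does not use Assumption 2.

**Theorem 4.2** (Warmup raises the critical batch size). *Run the schedule (2.3) with $\alpha\le\ell^{-3}$ and $\ell\le\eta\le\alpha^{12}B$. Then $T_1\le\ell/\alpha$. With high probability, there is a bias $c^\circ=c_*+O(\eta^{-1/2})$ satisfying the following.*

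1. *We have $\frac1{9\eta}\le q(c^\circ)^2\le\frac3{8\eta}$.*
2. *At time $T_1$, all but $3n^2$ neurons lie within $O(\ell\sqrt{\alpha/\eta})$ of $(w_j^0,c^\circ)$. The others lie within $O(n)$.*
3. *We have $\|K(\theta_{T_1})\|=\Theta(1/\eta)$ and $b^*(\theta_{T_1})=\Theta(\eta)$.*

*Proof.* The bounds $T_1\le\ell/\alpha<n$ follow from the hypotheses. In this proof only, let $\eta_{T_1}=e^{\alpha T_1}/q(0)^2\in[8\eta,9\eta]$. Set

$$\Delta=\ell\sqrt\alpha,\qquad\zeta=\frac1{\alpha\sqrt B},\qquad D=\frac\zeta{\alpha^2}.$$

Then $\Delta\le\ell^{-1/2}$, $\sqrt\eta D\le\alpha^3$, and $D^2\le\zeta$.

For a vector $g$ indexed by a batch, let $\|g\|$ be its root mean square and $\bar g$ its mean. Condition on the batches, and apply Lemma 4.1 with $k=1$ to each warmup batch. By (4.4), for every $g$, all but $3n$ neurons satisfy

$$\|\nabla h_{g/b}(w,c)-\bar g\,q(c)\,e_0\|\le\zeta\|g\|\tag{4.5}$$

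throughout their regions. Here $e_0$ is the bias direction. Fix an initialization and batches for which (4.3)–(4.5) hold. Only the perturbations $\xi_t$ remain random.

**Step 1: a reference trajectory.** Let $g_t$ be the restriction of $\eta_t(\rho(\theta_t)-\xi_t\mathbf 1/\sqrt m)$ to $S_t$, and let $V_t=\bar g_t$. Starting from $c_0^\pm=0$, define

$$c_{t+1}^\pm=c_t^\pm\mp V_t\,q(c_t^\pm).$$

Introduce the coordinates

$$c_t^\pm=\mu_t\pm q(\mu_t)z_t,\qquad\Lambda_t=\eta_tq(\mu_t)^2,\qquad p_t=\log(\Lambda_t/2).$$

Thus $z_t$ is the amplitude of the oscillation, and $p_t=0$ is the stability threshold. Call a neuron *regular at time $t$* if it satisfies (4.5) for $g_0,\dots,g_{t-1}$. At most $3nt$ neurons are irregular.

We prove the following by induction on $t\le T_1$:

$$\begin{gathered}-\log2\le p_t\le3\Delta,\qquad|z_t|\le\Delta^{3/4},\qquad c_*<\mu_t\le t\alpha^2,\\\|\theta_t^j-(w_j^0,c_t^{a_j})\|\le D\ \text{ for regular }j,\qquad\|g_s\|\le1\ \text{ for }s<t.\end{gathered}\tag{4.6}$$

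These hold at $t=0$. Assume them up to time $t<T_1$. The last bound shows that every neuron has moved by $O(n)$. The reference biases lie in a fixed neighborhood of $[c_*,0]$ on which $q'=\Theta(1)$.

Test $\rho(\theta_t)-\rho(\theta[c_t^+,c_t^-])$ against a unit batch vector $g$, using (4.1). For a regular neuron that also satisfies (4.5) for $g$, the gradient of $h_{g/b}$ between the two positions is $O(\eta_t^{-1/2})$. These neurons contribute $O(D/\sqrt{\eta_t})$, and the others contribute $O(n^3/m)$. Combining this with (4.3) and a Taylor expansion of $G$ at $\mu_t$, we obtain

$$\|g_t-\Lambda_tz_t\mathbf 1\|=O(|z_t|^3+\alpha^3).\tag{4.7}$$

In particular, $\|g_t\|\le1$ and $V_t=\Lambda_tz_t+O(|z_t|^3+\alpha^3)$.

The reference update gives

$$\mu_{t+1}=\mu_t-\tfrac12V_t\big(q(c_t^+)-q(c_t^-)\big),\qquad\tfrac12(c^+_{t+1}-c^-_{t+1})=q(\mu_t)\big(z_t-V_t(1+O(z_t^2))\big).$$

Two applications of the mean value theorem yield $q(\mu_{t+1})=q(\mu_t)(1-\Theta(1)V_tz_t)>0$. Since $V_tz_t\ge-O(\alpha^3)$, we get $c_*<\mu_{t+1}\le\mu_t+\alpha^2$. We also get

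$$z_{t+1}=(1-\Lambda_t)z_t+O(|z_t|^3+\alpha^3),\qquad p_{t+1}=p_t+\alpha-\kappa_tz_t^2+O(\alpha^3),\tag{4.8}$$

where $\kappa_t=\Theta(1)$ is positive. This is a self-stabilization system of the kind identified by Damian et al. (2023), driven here by the growing stepsize.

**Step 2: the oscillation stays small.** Consider $\Psi_s=z_s^2+C_1\Delta(p_s+2\Delta)_+$ for a large constant $C_1$. We claim that $\Psi_{s+1}\le\Psi_s$ whenever $s\le t$ and $|z_s|\ge\Delta$. At such a step $z_s^2\ge\ell^2\alpha$, so $p$ decreases by $\Theta(z_s^2)$.

- If $p_s>-\Delta$, then $p_{s+1}>-2\Delta$ and $z_{s+1}^2\le(1+O(\Delta))z_s^2$. The decrease of the second term of $\Psi$ pays for the increase of the first.
- If $p_s\le-\Delta$, then $|1-\Lambda_s|\le1-\Delta$, and neither term increases.

Each stretch of times with $|z_s|\ge\Delta$ begins with $|z_s|\le2\Delta$, and hence with $\Psi_s=O(\Delta^2)$. It follows that $|z_s|=O(\Delta)$ for all $s\le t+1$.

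For the lower bound on $p$, note that $p_s\le-\Delta$ implies $z_{s+1}^2\le(1-\Delta/2)z_s^2+O(\alpha^3)$. At such steps, $p_s-C_2z_s^2/\Delta$ does not decrease, for a large constant $C_2$. A stretch of such steps begins either at time zero, where this quantity equals $-\log2$, or at a time where it is at least $-O(\Delta)$. At all other steps, $p_{s+1}>-2\Delta$. Hence $p_{t+1}\ge-\log2$.

**Step 3: regular neurons follow the reference.** Fix a neuron that is regular at time $t+1$, and write $\bar c_s=c_s^{a_j}$. By (4.5), its weight vector moves by at most $\zeta$ per step. Since $D^2\le\zeta$, the deviation $\delta_s$ of its bias from $\bar c_s$ satisfies

$$\delta_{s+1}=(1-a_jV_sq'(\bar c_s))\,\delta_s+O(\zeta).$$

Compare this with

$$q(\bar c_{s+1})/q(\bar c_s)=1-a_jV_sq'(\bar c_s)+O(V_s^2q(\bar c_s)).$$

We have $q(\bar c_s)=\Theta(\eta_s^{-1/2})$, and $\eta_s$ is increasing. Hence any product of consecutive multipliers in the recursion for $\delta_s$ is at most $O(1)\exp\big(O(\sum_sV_s^2\eta_s^{-1/2})\big)$.

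Summing the second equation of (4.8) over at most $\lceil1/\alpha\rceil$ consecutive steps gives $\sum z_s^2=O(1)$, and therefore $\sum V_s^2=O(1)$. Over $\lceil1/\alpha\rceil$ steps, $\eta_s$ grows by a factor of at least $e$. The products are therefore bounded. The total deviation is $O(T_1\zeta)\le D$.

**Step 4: instability sets in on time.** It remains to prove $p_{t+1}\le3\Delta$. Let $W=\lfloor\Delta/(5\alpha)\rfloor$, so that $(1+2\Delta)^{W-1}\ge e^{\ell^2/4}$.

Suppose that $p_{t+1}>3\Delta$. Since $p$ grows by at most $2\alpha$ per step, $p_s\in[2\Delta,3\Delta]$ for all $s\in[t-2W,t]$. On this interval, $|z_s|\ge\alpha$ implies $|z_{s+1}|\ge(1+2\Delta)|z_s|$. If this happened at some $s\le t-W$, we would have $|z_t|\ge\alpha e^{\ell^2/4}>1$, a contradiction.

So there is a **stall** at $t_0=t-2W$. By this we mean that (4.6) holds up to time $t_0+W<T_1$, and that $p_s\ge2\Delta$ and $|z_s|\le\alpha$ throughout $[t_0,t_0+W]$. We show that stalls are unlikely, adapting the coupling argument of Jin et al. (2017).

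Fix $t_0$ and all perturbations other than $\xi_{t_0}$. Suppose that two values $\xi,\xi'$ of $\xi_{t_0}$ both produce a stall at $t_0$. Let $\theta_s,\theta_s'$ be the two trajectories, and put $Y_s=\theta_s-\theta_s'$. In this step, use the norm $\|Y\|^2=\frac1m\sum_j\|Y^j\|^2$, so that $\mathbf u=(a_je_0)_j$ is a unit vector.

Let $J_s(\theta)$ be the derivative of $\rho$ restricted to $S_s$. Its adjoint is $J_s(\theta)^*g=(a_j\nabla h_{g/b}(\theta^j))_j$. Take $s$ in the stall and a point $\theta$ on the segment from $\theta_s$ to $\theta_s'$. Each neuron that is regular in both runs has bias within $O(\alpha/\sqrt{\eta_s})$ of one common value between $\mu_s$ and $\mu_s'$. By (4.5),

$$\sqrt{\eta_s}\,J_s(\theta)^*g=\beta\,\bar g\,\mathbf u+O(\alpha\|g\|),\qquad\beta\in[\sqrt2e^{\Delta},\sqrt2e^{3\Delta/2}],\tag{4.9}$$

where $\beta$ does not depend on $g$. The $O(n^2)$ exceptional neurons contribute only $O(\sqrt{\eta n^2/m})\|g\|$ to the error.

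By (4.7), both runs have $\|g_s\|=O(\alpha)$. Hence $\nabla h_{g_s/b}$ is $O(\alpha)$-Lipschitz everywhere. Subtract the two updates for $t_0<s<t_0+W$, and let $\bar J_s$ be the average of $J_s$ over the segment. This gives

$$Y_{s+1}=Y_s-\eta_sJ_s(\theta_s)^*\bar J_sY_s+O(\alpha\|Y_s\|)=Y_s-\Lambda\langle\mathbf u,Y_s\rangle\mathbf u+O(\alpha\|Y_s\|)$$

for some $\Lambda\ge2+4\Delta$. Since $\alpha\ll\Delta$, this recursion preserves the cone $\|Y\|\le\sqrt2|\langle\mathbf u,Y\rangle|$. Inside the cone, it multiplies $|\langle\mathbf u,Y\rangle|$ by at least $1+2\Delta$.

By (4.9), the first difference

$$Y_{t_0+1}=\eta_{t_0}m^{-1/2}(\xi-\xi')\,J_{t_0}(\theta_{t_0})^*\mathbf 1$$

lies in the cone and has norm $\Omega(|\xi-\xi'|/\sqrt m)$. On the other hand, $\|Y_{t_0+W}\|=O(n)$. Hence

$$|\xi-\xi'|=O(n\sqrt m\,e^{-\ell^2/4})\le\nu m^{-3}.$$

A stall at $t_0$ therefore has probability at most $m^{-3}$. With high probability there is no stall at any time, and the induction reaches $T_1$.

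**Step 5: the conclusions.** Take $c^\circ=\mu_{T_1}$. Since $\Lambda_{T_1}\in[1,3]$ and $q'=\Theta(1)$, item 1 holds and $c^\circ=c_*+O(\eta^{-1/2})$. Regular neurons lie within $D+q(c^\circ)|z_{T_1}|=O(\Delta/\sqrt\eta)$ of $(w_j^0,c^\circ)$, which gives item 2.

By item 2, each $\nabla f_i(\theta_{T_1})$ lies within $O(\Delta/\sqrt\eta)$ of $\nabla f_i(\theta[c^\circ,c^\circ])$. At the latter point, (4.2) and (4.3) give $\|K\|=\Theta(1/\eta)$. They also give $\|\nabla f_i\|^2=\Theta(1)$, because $q'(c^\circ)=\Theta(1)$. Item 3 follows. □

Combining Theorems 3.2 and 4.2 gives the main result.

**Theorem 4.3** (Minibatch SGD with warmup). *Suppose that Assumptions 1 and 2 hold, that $n$ is sufficiently large, and that $m\ge n^{10}$. Run the schedule (2.3) with*

$$\alpha=\ell^{-8k-24},\qquad\ell^2\le\eta\le\alpha^{12}\min\{b,r\}.$$

*With high probability, for every $\varepsilon\in[e^{-n},1]$, SGD reaches $\mathcal L(\theta_t)\le\varepsilon$ after at most*

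$$\frac\ell\alpha+O\left(\frac{\ell n}\eta\log\frac m\varepsilon\right)\qquad\text{iterations}.$$

*For the largest admissible $\eta$, this is $\ell^{O(1)}(n/b+n/r)\log(2/\varepsilon)$.*

*Proof.* Condition on an initialization and a warmup for which (4.3), the conclusions of Theorem 4.2, and Lemma 4.1 for the full dataset all hold. The remaining batches are independent of this conditioning. Restart the clock at $T_1$, and put $\theta^\circ=\theta[c^\circ,c^\circ]$. We apply Theorem 3.2 with

$$Q=nK(\theta^\circ),\qquad\rho_t=\rho(\theta_t),\qquad T=n^2,\qquad\delta=m^{-2},\qquad\tau=3\ell.$$

*The kernel.* Since $c^\circ$ is close to $c_*$, nondegeneracy bounds the coefficients of $\Gamma^{\circ1},\dots,\Gamma^{\circ k}$ in (4.2) away from zero. Assumption 2 and (4.3) then give

$$\langle\mathbf 1,v\rangle^2/\eta+|v|_*^2=O(\|v\|_Q^2).\tag{4.10}$$

In particular, $\lambda=\Omega(1/n)$ and $\|v\|_1=O(\sqrt n\|v\|_Q)$. Also $\gamma=O(1)$ and $\|K\|\le\frac3{8\eta}+O(1/r)$. Hence (3.2) holds, the choice of $\tau$ is admissible, and $N=O(\ell n/\eta)$.

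*Typical neurons.* Put $M=\ell^k$ and $L=M\sqrt\eta$. Recall that $h_v=\langle\mathbf 1,v\rangle G+\tilde h_v$, and that $q=O(\eta^{-1/2})$ within $\eta^{-1/2}$ of $c^\circ$. By (4.10), a neuron typical for $v$ satisfies

$$\|\nabla h_v\|\le M\|v\|_Q,\qquad\|\nabla^2h_v\|\le L\|v\|_Q\tag{4.11}$$

on the ball of radius $\eta^{-1/2}$ around $(w_j^0,c^\circ)$.

*The initial residual.* Put $R_0=\ell\sqrt{\alpha/\eta}=\ell^{-4k-11}\eta^{-1/2}$, and take $g$ with $\|g\|_Q=1$. By (4.3), $\langle g,\rho(\theta^\circ)\rangle=O(n^{-7/2})$. Next consider $\langle g,\rho_0-\rho(\theta^\circ)\rangle$. The neurons that are typical for $g$ and within $O(R_0)$ of their reference positions contribute $O(MR_0)$. The other $O(n^2)$ neurons contribute $O(n^{7/2}/m)$. Since $R_0\ge1/n$, we conclude that $d_0=O(MR_0)$.

*Condition (3.3).* Fix $s\le u\le n^2$ with $\omega(0,u)\le C_0\tau^2d_0$, and fix $g$ with $\|g\|_Q=1$. Discard the exceptional neurons of Theorem 4.2. Also discard those that are not typical for $g$ or for some increment of $A$ on $[0,u]$. This removes $O(n^5)$ neurons.

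For each remaining neuron, apply Lemma 3.3 to $a_jh_v$, with center $(w_j^0,c^\circ)$ and radius $R=\ell^3M^2R_0\le\eta^{-1/2}$. Its hypotheses follow from (4.11), Theorem 4.2, and the bound on $d_0$. The resulting error is at most

$$4\tau MLR\,\omega(s,u)=O(\ell^{-7})\,\omega(s,u).$$

For a discarded neuron, the same expression is bounded by

$$O\Big(\|g\|_1\sum_{t=s}^{u-1}\|v_t\|_1\Big)=O(n\sqrt{u-s})\,\omega(s,u)=O(n^2)\,\omega(s,u).$$

The average of $\langle\nabla h_g,\nabla h_v\rangle$ over the reference positions is $g^\top Qv$. Averaging over all neurons and using (4.1), we obtain

$$|\langle g,\rho_u-\rho_s+Q(A_u-A_s)\rangle|=O(\ell^{-7}+n^7/m)\,\omega(s,u)\le\frac{\omega(s,u)}{C_0\tau^5}.$$

Taking the supremum over $g$ proves (3.3).

Theorem 3.2 now gives, for $t\le n^2$,

$$\mathcal L(\theta_t)=\frac m{2n}\|\rho_t\|^2\le\frac m2\|K\|\,\|\rho_t\|_{Q^{-1}}^2\le m\,4^{-\lfloor t/N\rfloor}.$$

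Since $\eta\ge\ell^2$ and $\varepsilon\ge e^{-n}$, the time $N\lceil\log_4(m/\varepsilon)\rceil$ lies within this horizon. Adding the $T_1$ warmup steps completes the proof. □

The last theorem shows that this speedup is optimal up to logarithms for $b\le r$. It also shows that the speedup is unavailable to stepsizes below 95% of the initial stability threshold $2/\|K(\theta_0)\|$.

**Theorem 4.4** (Lower bounds). *Let $r\ge\ell^2$, and let the labels be independent uniform signs. Run (2.1) with nonnegative stepsizes and perturbations $|\xi_t|\le1$, all chosen independently of the labels. With high probability, the following hold.*

1. *We have $\mathcal L(\theta_t)\ge\frac18$ for all $t\le n/(4b)$.*
2. *If every $\eta_t\le1.9/\|K(\theta_0)\|$, then $\mathcal L(\theta_t)\ge\frac18$ for all $t\le n/\ell^3$, whatever the batch size.*

*Proof.* At a time $t\le n/(4b)$, at least $3n/4$ labels have not been used. Condition on everything else. Each unused label independently satisfies $|f_i(\theta_t)-y_i|\ge1$ with probability at least $1/2$. At least $n/4$ of them do so, except with probability $e^{-\Omega(n)}$. Since $n\ge\ell^2$, a union bound over $t$ proves item 1.

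Item 1 implies item 2 when $b<\ell^2$, so assume that $B\ge\ell^2$. Each $\nabla f_i$ is $O(m^{-1/2})$-Lipschitz in the ordinary Euclidean norm. On the ball $\|\theta-\theta_0\|\le\sqrt n$, all linearization errors are therefore $O(n/\sqrt m)$. By (4.2)–(4.4), the NTK of each batch has norm at most $q(0)^2+O(1/\ell)$ on this ball. Hence $\eta_t$ times that norm is at most $1.95$.

Let $\phi$ be the restriction of $f(\theta_t)-y-\xi_t\mathbf 1$ to $S_t$, measured in root mean square. By (4.3), $|f_i(\theta_0)|=O(\sqrt\ell)$. On the ball we thus have $\langle\nabla f_i(\theta_t),\theta_t-\theta_0\rangle=\phi_i+O(\sqrt\ell)$, and

$$\|\theta_{t+1}-\theta_0\|^2-\|\theta_t-\theta_0\|^2\le\eta_t\big(-0.05\|\phi\|^2+O(\sqrt\ell)\|\phi\|\big)\le O(\ell).$$

By induction, $\|\theta_t-\theta_0\|=O(\sqrt n/\ell)$ for all $t\le n/\ell^3$.

Hoeffding's inequality, in its scalar and vector forms, gives with high probability

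$$\langle y,f(\theta_0)\rangle=O(\ell\sqrt n),\qquad\Big\|\sum_iy_i\nabla f_i(\theta_0)\Big\|=O(\sqrt{n\ell}).$$

If $n<\ell^3$, only $t=0$ is at issue, and item 1 covers it. Otherwise, linearization yields $\langle y,f(\theta_t)\rangle=O(n/\sqrt\ell)\le n/4$. By Cauchy–Schwarz, $\|f(\theta_t)-y\|\ge\frac34\sqrt n$, which proves item 2. □

## 5 CONCLUSION

The critical batch size of a wide network need not be determined by its initialization. For the two-layer networks and data studied here, a warmup of polylogarithmic length raises it from a constant to the effective rank of the inputs, up to logarithms. SGD then fits the data in polylogarithmically many passes at every batch size from polylogarithmic up to that rank. The supporting result, Theorem 3.4, shows for general nonlinear least squares that linear scaling needs only a polylogarithmic margin in relative curvature.

The analysis has several limits. It keeps the output weights fixed, uses a small label perturbation, and concerns training loss only. The width exponent and the powers of the logarithms are far too large to give numerical guidance. The lower bounds do not show that warmup is the only schedule achieving this speedup, or that $r$ is the final limit. Extending the argument to larger batches would require controlling many unstable directions at once.

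## REFERENCES

Radosław Adamczak and Paweł Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probability Theory and Related Fields*, 162, 2015.

Kwangjun Ahn, Sébastien Bubeck, Sinho Chewi, Yin Tat Lee, Felipe Suarez, and Yi Zhang. Learning threshold neurons via the "edge of stability". *NeurIPS*, 2023.

Foivos Alimisis, Rustem Islamov, and Aurelien Lucchi. Why do we need warm-up? A theoretical perspective. *arXiv:2510.03164*, 2025.

Anonymous. SGD batch saturation for training wide neural networks. Manuscript, n.d.

Yuhang Cai, Jingfeng Wu, Song Mei, Michael Lindsey, and Peter Bartlett. Large stepsize gradient descent for non-homogeneous two-layer networks: Margin improvement and fast optimization. *arXiv:2406.08654*, 2024.

Michael Christ and Alexander Kiselev. Maximal functions associated to filtrations. *Journal of Functional Analysis*, 179, 2001.

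Alex Damian, Eshaan Nichani, and Jason Lee. Self-stabilization: The implicit bias of gradient descent at the edge of stability. *ICLR*, 2023.

Peter Deuflhard and Gerhard Heindl. Affine invariant convergence theorems for Newton's method and extensions to related methods. *SIAM Journal on Numerical Analysis*, 16, 1979.

Konstantinos Emmanouilidis, Ziqing Xu, Salma Tarmoun, Lachlan MacDonald, and Rene Vidal. SGD with large learning rates: General analysis & improved rates. *arXiv:2611.32762*, 2026.

Sachin Garg and Michał Dereziński. Perfect parallelization in mini-batch SGD with classical momentum acceleration. *arXiv:2605.18609*, 2026.

Benjamin Gess and Daniel Heydecker. Large spikes in stochastic gradient descent: A large-deviations view. *arXiv:2603.10079*, 2026.

Justin Gilmer et al. A loss curvature perspective on training instabilities of deep learning models. *ICLR*, 2022.

Priya Goyal et al. Accurate, large minibatch SGD: Training ImageNet in 1 hour. *arXiv:1706.02677*, 2017.

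Chirag Gupta, Sivaraman Balakrishnan, and Aaditya Ramdas. Path length bounds for gradient descent and flow. *Journal of Machine Learning Research*, 22, 2021.

Chi Jin, Rong Ge, Praneeth Netrapalli, Sham Kakade, and Michael Jordan. How to escape saddle points efficiently. *ICML*, 2017.

Dayal Singh Kalra and Maissam Barkeshli. Why warmup the learning rate? Underlying mechanisms and improvements. *arXiv:2406.09405*, 2024.

Aitor Lewkowycz, Yasaman Bahri, Ethan Dyer, Jascha Sohl-Dickstein, and Guy Gur-Ari. The large learning rate phase of deep learning: The catapult mechanism. *arXiv:2003.02218*, 2020.

Chaoyue Liu, Dmitriy Drusvyatskiy, Mikhail Belkin, Damek Davis, and Yi-An Ma. Aiming towards the minimizers: Fast convergence of SGD for overparametrized problems. *NeurIPS*, 2023.

Siyuan Ma, Raef Bassily, and Mikhail Belkin. The power of interpolation: Understanding the effectiveness of SGD in modern over-parametrized learning. *ICML*, 2018.

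Siyuan Ma and Mikhail Belkin. Kernel machines that adapt to GPUs for effective large batch training. *MLSys*, 2019.

Depen Morwani, Alexandru Meterez, Pranav Nair, and Sham Kakade. Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. *arXiv:2606.19179*, 2026.

Gilles Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer, 1986.

Nicol Schraudolph. Centering neural network gradient factors. In *Neural Networks: Tricks of the Trade*. Springer, 1998.

Christopher Shallue et al. Measuring the effects of data parallelism on neural network training. *arXiv:1811.03600*, 2018.

Joel Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 16, 2011.

Jia-Nan Wang, Zixun Huang, Kairui Li, Zilin Wang, and Lei Wu. Momentum in large-batch training: Polyak enlarges the critical batch size, Nesterov improves data efficiency. *arXiv:2609.02728*, 2026.

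Blake Woodworth and Nathan Srebro. An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. *NeurIPS*, 2021.

L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica*, 67, 1936.
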